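# Hiding Expertise from a Copying Rival: A Sharp Entropy Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Kavaler and Smorodinsky, two forecasters are ranked by their likelihood ratio, and each sees the other's past forecasts. An expert who uses her knowledge therefore also discloses it. We ask when she can drive her rank to one if she is free to misreport. Suppose that the true process belongs to a known class with metric entropy $H_k$ at scale $2^{-k}$, and let

$$J=\sum_{j\ge0}\Big(\sum_{2^j\le k<2^{j+1}}2^{-k}\sqrt{H_k}\Big)^2 .$$

If $J$ is finite, a single strategy keeps the uninformed rival's rank bounded away from zero, whatever the expert does. If $J$ is infinite, there is a class within these entropy bounds on which the expert defeats every rival. This threshold lies strictly between Dudley's entropy condition and the threshold for honest forecasting. In particular, there are classes of seasonal processes on which the expert can prove her knowledge only by misreporting it.

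## 1. Introduction

Two services forecast rain for the same town. The first has found the correct model of the local climate. The second has not, but every evening it reads what its competitor published that morning. Will the public eventually learn which service has the model?

If rain follows a coin of unknown bias and the first service is honest, the answer is no. Its secret is out after one day, and from then on the two services say the same thing. The first service might therefore round its forecasts, bluff, or release its knowledge a little at a time. Such tactics are costly. Distorted forecasts score worse, and knowledge that is held back loses its value as the weather itself reveals it.

Kavaler and Smorodinsky [12] provide a setting for this question. They rank forecasters with the *finite derivative test*, a normalized likelihood ratio, and allow each forecaster to react to the other's past announcements. They show that the test identifies the informed expert on any pairwise mutually singular class, such as the iid processes. That result confines both forecasters to the class. We confine only Nature to the class, which we call a *paradigm*, and let both forecasters use arbitrary strategies. Two opposite situations are of interest.

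**Defensible** - The uninformed forecaster has a strategy whose rank stays bounded away from zero, for every process in the paradigm and every strategy of the expert.

**Winnable** - For some prior over the paradigm, the expert has a strategy whose rank tends to one against every rival.

### 1.1. Results

We find the exact condition on covering numbers that guarantees defensibility. Write $a_k=2^{-k}\sqrt{H_k}$. The quantity $J$ adds the $a_k$ within dyadic blocks of indices and then adds the squares of the block sums, so

$$\sum_k a_k^2\ \le\ J\ \le\ \Big(\sum_k a_k\Big)^2. \tag{1}$$

Theorem 1 shows that the rival can hold the expert's largest logarithmic lead, over the whole infinite horizon, to $O(1+J)$ in expectation. It assumes no stationarity or mixing, and probabilities may be arbitrarily close to zero. One consequence is a single strategy that defends all Markov chains of all orders.

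Theorem 2 shows that the bound is attained, up to an absolute constant, for every entropy sequence. When $J=\infty$, the expert wins almost surely.

Theorem 3 solves a family of seasonal paradigms completely. An honest expert can win if and only if the left side of (1) diverges, and a strategic expert can win if and only if $J$ diverges.

### 1.2. Related literature

*Comparing experts.* Al-Najjar and Weinstein [1], Feinberg and Stewart [10], and Kavaler and Smorodinsky [11, 12] study tests in which the informed expert reports the truth. The finite-time results of [1, 12] say that she is identified unless her rival's forecasts are mostly close to hers. Our question is whether she can prevent him from staying close. Babichenko [5] lets both agents compete to be selected, in a bandit model where information is drawn afresh in each period. Here the expert has one secret, which must last forever.

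*Online regression.* Copying an honest expert is a realizable online regression problem. Doron-Arad, Mehalel and Mossel [8, Theorem 1.1] bound the total loss in such problems by an entropy integral. For square loss, their integral corresponds to the left side of (1). This is the closest result we know, and it is the benchmark for the honest case of Theorem 3. It requires the announcements to be correct, and Theorem 3 shows that its condition does not protect the rival when they are strategic.

*Gradual use of information.* The tension between using and revealing information goes back to Aumann and Maschler [4] and Kyle [13]. Neyman [14] and Sandomirskiy [16] bound the variation of posterior beliefs in terms of the prior, with bounds that grow with the horizon. Our upper bound uses Dudley's chaining [9], whose entropy sum appears on the right side of (1). Asadi, Abbe and Verdú [3] combined chaining with mutual information in another context. The single-scale version of our Lemma 2 is the bound on a channel's contraction coefficient by its squared Hellinger diameter; see [15]. The new step is to use what the outcomes reveal in order to decouple distant scales. Our lower bound defines the secret as a function of the signals that will later disclose it, a device familiar from De Meyer [7].

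## 2. Model

We use the protocol of [12]. In period $t=1,2,\dots$ the forecasters simultaneously announce $f_t,g_t\in[0,1]$, and then $\omega_t\in\{0,1\}$ is realized. A forecast $x$ assigns probabilities $x[1]=x$ and $x[0]=1-x$. A *strategy* maps past outcomes and past pairs of forecasts to a forecast, and $F$ is the set of strategies.

For $\omega^t=(\omega_1,\dots,\omega_t)$, put $f(\omega^t)=\prod_{s\le t}f_s[\omega_s]$, and likewise for $g$. After $t\ge0$ periods, the finite derivative test gives $f$ the rank

$$\mathcal D_t=\frac{f(\omega^t)}{f(\omega^t)+g(\omega^t)},$$

with $\mathcal D_t=\frac12$ if the denominator vanishes. The rank of $g$ is $1-\mathcal D_t$.

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information.

### 2.1. The contest

A *theory* $P$ is a strategy that depends only on past outcomes. We also write $P$ for the measure it induces on realizations. A *paradigm* $A$ is a nonempty set of theories.

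Outcomes are generated by some $P\in A$. The expert, who uses $f$, knows $P$. Her rival, who uses $g$, knows only $A$. The expert is *honest* if $f=P$. Her *lead*, and the *value* of the paradigm, are

$$\Lambda=\sup_{t\ge0}\log\frac1{1-\mathcal D_t},\qquad V(A)=\inf_{g\in F}\ \sup_{P\in A,\ f\in F}E_P\Lambda .$$

Thus $\Lambda\ge\log2$, and $e^{-\Lambda}$ is the infimum of the rival's rank over time.

**Definition 1.** $A$ is *defensible* if there is $g\in F$ such that $P(\Lambda<\infty)=1$ for all $P\in A$ and $f\in F$.

**Definition 2.** $A$ is *winnable* if there are a prior over $A$ and strategies $(f_P)_{P\in A}$ with the following property: for every $g\in F$ and almost every $P$, the pair $(f_P,g)$ satisfies $P(\mathcal D_t\to1)=1$. It is *honestly winnable* if this holds with $f_P=P$.

In Definition 2 the rival may know the prior and the map $P\mapsto f_P$. A defensible paradigm is clearly not winnable.

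### 2.2. The size of a paradigm

We measure distances between theories in a uniform Hellinger metric,

$$d(P,Q)=\sup_{t\ge0,\ \omega^t}\ \max_{a\in\{0,1\}}\Big|\sqrt{P_{t+1}[a]}-\sqrt{Q_{t+1}[a]}\Big|,$$

where $P_{t+1}$ and $Q_{t+1}$ are the forecasts after $\omega^t$. If all forecasts lie in $[\frac14,\frac34]$, then $d(P,Q)\le\sup|P_t-Q_t|$.

Let $H_k(A)$ be the logarithm of the least number of sets of diameter at most $2^{-k}$ that cover $A$. The sets $\mathcal I_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$, are called *blocks*. For a nonnegative sequence $e=(e_k)_{k\ge1}$, define

$$J(e)=\sum_{j\ge0}\Big(\sum_{k\in\mathcal I_j}2^{-k}\sqrt{e_k}\Big)^2,$$

and put $J(A)=J\big((H_k(A))_k\big)$. The functional $J$ is monotone and homogeneous of degree one, $\sqrt J$ is subadditive, and $J(1,1,\dots)\le1$.

**Lemma 1.** *Both $J\big((e_1+\dots+e_k)_k\big)$ and $J\big((e_{k+1})_k\big)$ are at most $16J(e)$.*

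The proof is in the Appendix.

## 3. A defense against every strategy

We begin with the iid paradigm, on which $\mathcal D$ is an ideal test in the sense of [12]. Different coins are carried by disjoint sets of realizations. Hence a rival who ignores the forecasts is defeated by an honest expert for all but countably many biases. A rival who reads them has a simple defense, which is to repeat yesterday's rank-weighted average.

**Proposition 1.** *Let $g_1=\frac12$ and $g_{t+1}=\mathcal D_{t-1}f_t+(1-\mathcal D_{t-1})g_t$. For every iid theory $P$ and every $f\in F$, we have $P(\Lambda<\infty)=1$, and $E_P\mathcal D_t\le\frac34$ for all $t$.*

*Proof.* By induction, $0<g_t<1$ and $\mathcal D_t<1$. The definitions give

$$1-\mathcal D_t=(1-\mathcal D_{t-1})\frac{g_t[\omega_t]}{g_{t+1}[\omega_t]}.$$

If $p$ is the bias, it follows that $M_t=\log\frac1{1-\mathcal D_t}+\mathrm{KL}(p\|g_{t+1})$ is a nonnegative martingale with $M_0\le\log4$. Such a martingale is almost surely bounded, and Jensen's inequality gives $E_P(1-\mathcal D_t)\ge\frac14$. ∎

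This argument relies on tomorrow's forecasting problem being the same as today's. Our main result needs no relation between periods.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every paradigm $A$ with $J(A)<\infty$, some $g\in F$ satisfies*

$$E_P\Lambda\le C\,(1+J(A))\qquad\text{for all }P\in A\text{ and }f\in F.$$

*In particular, $A$ is defensible.*

The proof charges the expert's gain in each period to the information about her theory that becomes public in that period. Call positive weights $(\lambda_k)_{k\ge1}$ *admissible* if $\sum_{k\in\mathcal I_j}4^{-k}/\lambda_k\le1$ for every $j$. Admissible weights satisfy $\lambda_k\ge4^{-k}$.

**Lemma 2.** *Let $\theta$ be a random element of a finite set $\Theta$, and let $Y$ be a function of $\theta$. Let $\omega\in\{0,1\}$ have conditional probabilities $p_0(\theta),p_1(\theta)$. Let $\Pi_0=\{\Theta\},\Pi_1,\dots$ be successively finer partitions such that $\sqrt{p_0}$ and $\sqrt{p_1}$ oscillate by at most $2^{-k}$ on each cell of $\Pi_k$. Write $\theta_k$ for the cell of $\Pi_k$ that contains $\theta$. Then, for all admissible weights,*

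$$I(Y;\omega)\le2^{18}\sum_{k\ge1}\lambda_k\,I(\theta_k;Y,\omega).$$

The proof is in the Appendix; the idea is as follows. Suppose that the announcement $Y$ moves the public forecast by $x$. Scales much finer than $x$ are too small to account for the move. If scales coarser than $\sqrt x$ account for it, then the announcement or the outcome reveals enough about those scales to pay for it. Only the scales between $x$ and $\sqrt x$ require chaining, and they occupy at most two blocks.

*Proof of Theorem 1.* For each $k$, turn an optimal cover of $A$ at scale $2^{-k}$ into a partition. Let $\Pi_k$ be the common refinement of the first $k$ of these partitions. Then

$$\log|\Pi_k|\le L_k:=1+H_1(A)+\dots+H_k(A).$$

Put $b_k=2^{-k}\sqrt{L_k}$ and, for $k\in\mathcal I_j$, put $\lambda_k=4^{-k}b_k^{-1}\sum_{l\in\mathcal I_j}b_l$. These weights are admissible. By Lemma 1,

$$\sum_k\lambda_kL_k=J(L)\le\big(1+4\sqrt{J(A)}\big)^2\le17(1+J(A)).$$

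Set $\Gamma=2^{18}J(L)$.

Once $g$ is fixed, the forecasts of any $f\in F$ are functions of past outcomes. It therefore suffices to defend against all *types* $(P,Q)$, where $P\in A$ generates the outcomes and $Q$ is an arbitrary theory used by the expert.

*Step 1: a finite prior.* Let $\theta=(P,Q)$ be drawn from a finite set of types. Partition the types according to the $\Pi_k$-cell of $P$. Let $Y_t$ be the expert's forecast, let $\mathcal F_t=\sigma(Y_1,\omega_1,\dots,Y_t,\omega_t)$, and define

$$g_t=\Pr(\omega_t=1\mid\mathcal F_{t-1}),\qquad h_t=\Pr(\omega_t=1\mid\mathcal F_{t-1},Y_t).$$

With $g_t=\frac12$ after null histories, $g$ is a strategy. The auxiliary forecaster $h$ differs from it by hearing the expert's current forecast.

Put $Z_t=\log\big(h(\omega^t)/g(\omega^t)\big)$, which is almost surely finite. Apply Lemma 2 conditionally on each atom of $\mathcal F_{t-1}$, and then use the chain rule:

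$$EZ_n=\sum_{t\le n}I(Y_t;\omega_t\mid\mathcal F_{t-1})\le2^{18}\sum_k\lambda_k\,I(\theta_k;\mathcal F_n)\le\Gamma. \tag{2}$$

*Step 2: the supremum over time.* Both $e^{-Z_t}$ and $Q(\omega^t)/h(\omega^t)$ are nonnegative supermartingales that start at one.

Fix $x\ge0$, and let $\tau$ be the first time that $Z_t>x$. On $\{\tau\le n\}$, Markov's inequality gives $\Pr(Z_n\le Z_\tau-1\mid\mathcal F_\tau)\le1/e$. Hence $\Pr(\tau\le n)\le2\Pr(Z_n>x-1)$. Integrating over $x$, and using (2) and $EZ_n^-\le Ee^{-Z_n}\le1$, we get

$$E\max_{t\le n}Z_t\le2E(Z_n+1)^+\le2\Gamma+4 .$$

The maximal inequality for nonnegative supermartingales gives

$$E\sup_t\log\frac{Q(\omega^t)+g(\omega^t)}{h(\omega^t)}\le1+\log2 .$$

Adding the two bounds, we obtain $E\Lambda\le\Gamma':=2\Gamma+6$.

*Step 3: removing the prior.* A *plan* $\gamma$ assigns a number in $[0,1]$ to every finite sequence $\eta=(y_1,\omega_1,\dots,y_t,\omega_t)$ of expert forecasts and outcomes. We require that $\gamma(\emptyset)=1$, that $\gamma(\eta,y,a)$ not depend on $y$, and that

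$$\gamma(\eta,y,0)+\gamma(\eta,y,1)=\gamma(\eta).$$

The likelihoods of any strategy of the rival form a plan. Conversely, every plan arises from a strategy, obtained by taking ratios and choosing arbitrarily where $\gamma(\eta)=0$. The set of plans is convex, and it is compact in the product topology.

Against a type $\theta=(P,Q)$, the expected lead is

$$U_\theta(\gamma)=E_P\sup_{t\ge0}\log\Big(1+\frac{Q(\omega^t)}{\gamma(Q_1,\omega_1,\dots,Q_t,\omega_t)}\Big).$$

We set $0/0=0$ here, which does not affect the supremum because the term $t=0$ equals $\log2$. The function $U_\theta$ is an increasing limit of continuous convex functions with values in $[0,\infty]$. It is therefore convex and lower semicontinuous.

For a finite set $\Theta$ of types, let $S$ be the set of $z\in\mathbb R^\Theta$ such that some plan has $U_\theta(\gamma)\le z_\theta$ for all $\theta\in\Theta$. This set is nonempty, convex and upward closed, and compactness makes it closed.

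Suppose that $(\Gamma',\dots,\Gamma')\notin S$. Strict separation gives a prior $\mu$ on $\Theta$ with $\inf_{z\in S}\mu\cdot z>\Gamma'$. Since $S$ lies in the nonnegative orthant, the inequality survives a small perturbation that gives $\mu$ full support. Steps 1 and 2, applied to this prior, produce $z\in S$ with $\mu\cdot z\le\Gamma'$, a contradiction.

The compact sets $\{U_\theta\le\Gamma'\}$ thus have the finite intersection property, so one plan belongs to all of them. ∎

**Corollary 1.** *A countable union of paradigms with finite $J$ is defensible. The same strategy defends every mixture of theories in the union.*

*Proof.* Let $\gamma^i$ be the plan for the $i$-th paradigm, and use $\sum_i2^{-i}\gamma^i$. Against any theory $Q$, the lead exceeds the lead under $\gamma^i$ by at most $i\log2$. For fixed $f$ and $g$, the event $\{\Lambda=\infty\}$ does not depend on $P$. It is null under every theory in the union, and hence under every mixture. ∎

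**Example 1.** Consider the theories whose forecasts after any two histories with the same last $r$ outcomes are within $K\rho^r$ of each other, in the distance used to define $d$. Choose $r$ with $K\rho^r\le2^{-k}/3$, and discretize the forecasts after histories of length at most $r$. This gives $H_k=O(k2^{\alpha k})$ with $\alpha=\log2/\log(1/\rho)$, so $J<\infty$ whenever $\rho<1/\sqrt2$.

By Corollary 1, one strategy defends all such theories and their mixtures. These include all Markov chains of all orders and all exchangeable processes.

## 4. Sharpness

We now construct a winning strategy for the expert. The following criterion is standard.

**Lemma 3.** *Suppose that, in some filtration to which the outcomes are adapted, $f_t$ and $g_t$ are predictable and $f_t\in(0,1)$ is the conditional probability that $\omega_t=1$. Then $\mathcal D_t\to1$ almost surely on $\{\sum_t(f_t-g_t)^2=\infty\}$.*

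*Proof.* Let $\rho_t=\sum_a\sqrt{f_t[a]g_t[a]}$. Then $0<\rho_t^2\le1-(f_t-g_t)^2$. The process $\sqrt{g(\omega^t)/f(\omega^t)}\big/\prod_{s\le t}\rho_s$ is a nonnegative martingale, so it has a finite limit. On the stated event, the product tends to zero. ∎

Fix $\kappa=2^{-8}$. Let $n=(n_k)_{k\ge1}$ have terms in $\{0,1,2,4,8,\dots\}$. The paradigm $\mathcal C(n)$ consists of the theories with independent outcomes and probabilities

$$p_t=\frac12+\kappa\sum_{k\ge1}2^{-k}\xi_k(t),$$

where $\xi_k:\mathbb N\to\{-1,0,1\}$ has period $n_k$, and $\xi_k\equiv0$ if $n_k=0$.

**Proposition 2.** *We have $V(\mathcal C(n))\ge\kappa^2J(n)/32$. If $J(n)=\infty$, then $\mathcal C(n)$ is winnable.*

In each period the expert will use just one new binary digit of $p_t$. The prior makes this digit slightly informative about many scales at once, so that their contributions add up before they are squared.

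*Proof.* Assume $J(n)>0$.

*Step 1: groups of scales.* Cut each block other than $\mathcal I_0$ into two equal halves. Call these halves, together with $\mathcal I_0$, *groups*. A group with least element $m$ lies in $[m,\frac32m)$. The *weight* of a group $G$ is $\sum_{k\in G}2^{-k}\sqrt{n_k}$. The squared weights sum to at least $J(n)/2$.

Keep either the odd-numbered or the even-numbered groups, whichever have the larger sum of squared weights, and discard those of weight zero. Denote the remaining groups by $G_1,G_2,\dots$, their least elements by $m_i$, and their weights by $\alpha_i$. Then $v_i=\alpha_1^2+\dots+\alpha_i^2$ satisfies $\sup_iv_i\ge J(n)/4$.

Put $N_i=\max_{k\in G_i}n_k$ and $T_i=N_1+\dots+N_i$. The $i$-th *window* of time is $W_i=\{T_{i-1}+1,\dots,T_i\}$. Since $N_l\le8^{m_l}\alpha_l^2$,

$$T_i\le8^{m_i}v_i. \tag{3}$$

*Step 2: the prior and the strategy.* Let $Y_1,Y_2,\dots$ be independent fair signs. For $k\in G_i$ with $n_k>0$, and for each residue $r$ modulo $n_k$, let

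$$S_{k,r}=\sum_{t\in W_i,\ t\equiv r}Y_t .$$

Set $\xi_k(t)=\operatorname{sign}S_{k,r}$ for all $t\equiv r\pmod{n_k}$, with $\operatorname{sign}0=1$. At all other scales set $\xi_k\equiv0$. This defines a random theory $P\in\mathcal C(n)$.

Infinitely many scales are unused, so $p_t$ determines all the signs $\xi_k(t)$. If $k\in G_i$ and $n_k=N_i$, then $\xi_k(t)=Y_t$ on $W_i$. Thus $P$ determines $Y_t$ in every window.

Let $\mathcal F_t=\sigma(Y_1,\omega_1,\dots,Y_t,\omega_t)$. The strategy $f_P$ announces

$$f_t=E[p_t\mid\mathcal F_{t-1},Y_t].$$

If there is a last window, it announces $\frac12$ afterwards. Fix any $g\in F$. By induction, $g_t$ is $\mathcal F_{t-1}$-measurable.

Write

$$u_i(t)=\kappa\sum_{k\in G_i}2^{-k}\xi_k(t),\qquad\beta_i(t)=\frac12+\sum_{l<i}u_l(t),\qquad\delta_i=2\kappa2^{-m_i}.$$

The function $\beta_i$ depends only on the signs drawn before $W_i$, and $|p_t-\beta_i(t)|\le\delta_i$ for all $t$.

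*Step 3: the outcomes reveal little about the next sign.* Let $\hat Y_t=E[Y_t\mid\mathcal F_{t-1}]$. Compare the true law of $(Y,\omega^{T_i})$ with a second law under which, given $Y$, the outcomes are independent with probabilities $\beta_i(t)$. Since $\mathrm{KL}(p\|\beta)\le(p-\beta)^2/(\beta(1-\beta))$, the relative entropy is at most $\frac{16}3T_i\delta_i^2$.

Under the second law, $Y_t$ is a fair sign independent of $\mathcal F_{t-1}$ for each $t\in W_i$. Restrict both laws to $\mathcal F_{T_i}$. The chain rule and Pinsker's inequality then give

$$\sum_{t\in W_i}E\hat Y_t^2\le16\,T_i\delta_i^2. \tag{4}$$

*Step 4: the forecasts stay apart.* For $t\in W_i$, let $z_t$ be the point of $[-\delta_i,\delta_i]$ nearest to $g_t-\beta_i(t)$, and put

$$\Delta_t=f_t-\beta_i(t)-z_t,\qquad x_t=\alpha_i/\sqrt{N_i}.$$

Then $z_t$ is $\mathcal F_{t-1}$-measurable. Because $|f_t-\beta_i(t)|\le\delta_i$, we have $|\Delta_t|\le|f_t-g_t|$. Let $R_\ell=\sum_{t\le T_\ell}x_tY_t\Delta_t$. As $\sum_{t\le T_\ell}x_t^2=v_\ell$, the Cauchy–Schwarz inequality gives

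$$\sum_{t\le T_\ell}(f_t-g_t)^2\ge R_\ell^2/v_\ell. \tag{5}$$

For $t\in W_i$, decompose

$$Y_t\Delta_t=Y_tu_i(t)-\hat Y_tz_t+\Big[Y_t\sum_{l>i}u_l(t)+Y_t(f_t-\omega_t)+Y_t(\omega_t-p_t)-(Y_t-\hat Y_t)z_t\Big].$$

We estimate the contributions of these terms to $R_\ell$.

Over $W_i$, the first term contributes $\kappa\alpha_iN_i^{-1/2}\sum_{k\in G_i}2^{-k}\sum_r|S_{k,r}|$. A sum of $M$ fair signs has mean absolute value at least $\sqrt M/2$. Hence $\sum_r|S_{k,r}|$ has mean at least $\sqrt{N_in_k}/2$, and its variance is at most $N_i$. The contribution therefore has mean at least $\kappa\alpha_i^2/2$ and standard deviation at most $\alpha_i$. These contributions are independent across windows.

By (4) and (3), the contribution of the second term over $W_i$ has expected absolute value at most

$$4\alpha_i\delta_i^2\sqrt{T_i}\le16\kappa^2\,2^{-m_i/2}\,v_i .$$

The sum of these bounds over $i\le\ell$ is at most $40\kappa^2v_\ell$. If $v_\ell\to\infty$, the sum is $o(v_\ell)$ by dominated convergence.

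Each of the four bracketed terms forms a centered orthogonal sequence bounded by one. The first is a martingale difference sequence in reversed time. The third is one conditionally on the whole sequence $Y$. The other two are martingale differences for $(\mathcal F_t)$. Their total contribution thus has mean zero and $L^2$-norm at most $4\sqrt{v_\ell}$.

*Step 5: conclusion.* These estimates give $ER_\ell\ge(\kappa/2-40\kappa^2)v_\ell\ge\kappa v_\ell/4$. By Pinsker's inequality and (5),

$$E\Lambda\ge\sum_{t\le T_\ell}E\,\mathrm{KL}(f_t\|g_t)\ge2(ER_\ell)^2/v_\ell\ge\kappa^2v_\ell/8 .$$

This proves the bound on the value.

If $J(n)=\infty$, then $v_\ell\to\infty$. The same estimates, with the inequalities of Chebyshev and Markov, give $\Pr(R_\ell\ge\kappa v_\ell/4)\to1$. The left side of (5) is nondecreasing in $\ell$, so it tends to infinity almost surely. Lemma 3, applied to the filtration $\sigma(\mathcal F_t,Y_{t+1})$, completes the proof. ∎

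**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every real sequence $0\le H_1\le H_2\le\cdots$, some paradigm $A$ satisfies $H_k(A)\le H_k$ for all $k$ and*

$$V(A)\ge c\,(1+J(H)).$$

*If $J(H)=\infty$, this paradigm is winnable. Consequently, all paradigms obeying these entropy bounds are defensible if and only if $J(H)<\infty$.*

*Proof.* Put $H_0=0$ and $e_k=H_k-H_{k-1}$. Let $n_k$ be the largest element of $\{0,1,2,4,\dots\}$ not exceeding $e_k/2$, and take $A=\mathcal C(n)$.

Theories that share $\xi_1,\dots,\xi_k$ are within distance $2^{-k}$ of each other. Hence $H_k(A)\le(n_1+\dots+n_k)\log3\le H_k$. Also $e_k\le4n_k+2$, so Lemma 1 gives

$$J(H)\le16\big(2\sqrt{J(n)}+\sqrt2\big)^2.$$

The claims now follow from Proposition 2, the bound $\Lambda\ge\log2$, and Theorem 1. ∎

**Remark 1.** When $J(n)=\infty$, the expert of Proposition 2 wins under every test $T$ that is reasonable in the sense of [12]. For such a test, $T_t\to1$ almost surely under the first forecaster's measure whenever the two induced measures are mutually singular [12, Lemma 3].

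To apply this, draw in advance the next sign $Y_t$ from its conditional law, independently for every possible history $(Y_1,\omega_1,\dots,Y_{t-1},\omega_{t-1})$. Each such draw turns $(f_t)$ into a theory $Q$. An honest expert with this random theory generates the same law of play paths as our expert. Hence $Q(\mathcal D_t\to1)=1$ for almost every $Q$. Under the measure induced by $g$ this event is null, because $Q(\omega^t)/g(\omega^t)$ is a nonnegative supermartingale. The two measures are therefore mutually singular.

## 5. Winning by misreporting

We now compare honest and strategic experts on the same paradigms. Let $1\le n_1\le n_2\le\cdots$ be powers of two. The *seasonal paradigm* $\mathcal S(n)$ consists of all theories with independent outcomes and probabilities $p_t\in[\frac14,\frac34]$ such that

$$|p_s-p_t|\le2^{-k}\quad\text{whenever }s\equiv t\pmod{n_k}.$$

In words, the climate repeats itself every $n_k$ days, up to an error of $2^{-k}$.

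**Theorem 3.** *For every seasonal paradigm:*

1. *$V(\mathcal S(n))$ lies between two absolute positive multiples of $1+J(n)$. The paradigm is defensible if $J(n)<\infty$, and winnable if $J(n)=\infty$.*
2. *The paradigm is honestly winnable if and only if $\sum_k4^{-k}n_k=\infty$.*

*Proof.* *Part 1.* Since $\mathcal C(n)\subset\mathcal S(n)$, Proposition 2 gives the lower bound and winnability.

For the upper bound, record the integers $\lfloor2^lp_t\rfloor$ for all $l\le k$ and $t\le n_l$. Given the record at level $l-1$, each $p_t$ lies in a known interval of length $6\cdot2^{-l}$. There are therefore at most $7^{n_1+\dots+n_k}$ records. Two theories with the same record are within distance $3\cdot2^{-k}$. Hence

$$H_k(\mathcal S(n))\le(n_1+\dots+n_{k+2})\log7,$$

and Lemma 1 and Theorem 1 apply.

*Part 2.* Suppose that the series converges. Let the rival announce $\frac12$ for $t\le n_1$. Afterwards let him announce $f_{t-N}$, where $N$ is the largest of the periods $n_k$ that is smaller than $t$.

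Against an honest expert, his error is at most $2^{-k}$ when $n_k<t\le n_{k+1}$, and it is zero if $t$ exceeds every $n_k$. Thus $\sum_t(p_t-g_t)^2\le4\sum_k4^{-k}n_k<\infty$. By Kakutani's theorem, two product measures with probabilities in $[\frac14,\frac34]$ and square-summable differences are equivalent. So $\lim\mathcal D_t<1$ almost surely, for every $P\in\mathcal S(n)$.

Suppose now that the series diverges. Then $n_k\to\infty$. Put $n_0=0$ and let $Y_1,Y_2,\dots$ be independent fair signs. Define $\xi_k$ on its first period by $\xi_k(t)=0$ for $t\le n_{k-1}$ and $\xi_k(t)=Y_t$ for $n_{k-1}<t\le n_k$. This gives a random theory in $\mathcal C(n)$.

For $n_{k-1}<t\le n_k$, the probability $p_t$ equals $\kappa2^{-k}Y_t$ plus a function of $Y_1,\dots,Y_{t-1}$. The sign $Y_t$ is independent of all earlier signs and outcomes. Against any $g$, the conditional mean of $(p_t-g_t)^2$ given this past is therefore at least $\kappa^24^{-k}$. Summation by parts gives

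$$\sum_k(n_k-n_{k-1})4^{-k}\ge\frac34\sum_k4^{-k}n_k=\infty.$$

By Lévy's extension of the Borel–Cantelli lemma, $\sum_t(p_t-g_t)^2=\infty$ almost surely. Lemma 3 gives $\mathcal D_t\to1$. ∎

**Example 2.** Let $n_k$ be of order $4^k/k^\beta$. Then $\sum_k4^{-k}n_k$ behaves like $\sum_kk^{-\beta}$, and $J(n)$ behaves like $\sum_j2^{(2-\beta)j}$. There are three regimes.

| Exponent | Can an honest expert win? | Can a strategic expert win? |
|---|---|---|
| $\beta\le1$ | yes | yes |
| $1<\beta\le2$ | no | yes |
| $\beta>2$ | no | no |

If instead $n_k$ is of order $4^k/(k\log k)^2$, the $j$-th block sum is of order $1/j$. Dudley's sum then diverges, yet the paradigm is defensible. So the three quantities in (1) give three different convergence conditions.

## 6. Concluding remarks

When past forecasts are public, the largest lead that an expert can secure on a paradigm with given entropy bounds is of order $1+J$. Misreporting lets her combine neighboring scales of her knowledge. The information carried by the outcomes prevents her from combining distant ones.

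The condition $J<\infty$ is the best possible in terms of entropy bounds, and it is exact for seasonal paradigms. It is not necessary for each individual paradigm, since every countable paradigm is defensible by Corollary 1. Also, the general defense comes from a compactness argument, and we do not give an efficient implementation of it.

### 6.1. Implications

For the tester, the failure of a rank to approach one is weak evidence against expertise. On any paradigm of Markov chains, a rival who knows nothing can force this failure. In the middle regime of Example 2, a tester who insists on a decisive rank rewards the expert for distorting her forecasts.

The results also apply to betting. Suppose two bettors start with equal wealth and, in each period, stake all of it in a parimutuel pool in proportion to their forecasts. Then $\mathcal D_t$ is the first bettor's share of total wealth, and the average used in Proposition 1 is the market price [6]. The classical survival strategy in market selection uses the true conditional expectations [2]. Theorem 1 shows that, when $J<\infty$, an outsider who knows only the paradigm and sees past bets and outcomes survives against every insider.

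## Appendix. Missing proofs

**Proof of Lemma 1.** Put $a_k=2^{-k}\sqrt{e_k}$ and $s_j=\sum_{k\in\mathcal I_j}a_k$. We have

$$2^{-k}\sqrt{e_1+\dots+e_k}\le\sum_{l\le k}2^{l-k}a_l.$$

If $l\in\mathcal I_i$, $k\in\mathcal I_j$ and $l\le k$, then $k-l\ge j-i$. So the $j$-th block sum of the left side is at most $2\sum_{i\le j}2^{i-j}s_i$. Young's convolution inequality gives the first bound.

For the shifted sequence, the $j$-th block sum is at most $2(s_j+s_{j+1})$. This gives the second bound. ∎

For Lemma 2, we first bound the change in the mean of a function. We write $\mu q$ for the mean of $q$ under $\mu$.

**Claim 1.** *Let $\mu,\nu$ be probability measures on a finite set, where $\mu$ has full support. Let $\Pi_0,\Pi_1,\dots$ be successively finer partitions, with $\Pi_0$ trivial. Suppose that $q$ oscillates by at most $2^{-k}$ on each cell of $\Pi_k$, for all $k\ge0$. Put*

$$q_k=E_\mu[q\mid\Pi_k],\qquad\sigma_k^2=\operatorname{Var}_\mu q_k,\qquad K_k=\mathrm{KL}\big(\nu|_{\Pi_k}\,\|\,\mu|_{\Pi_k}\big).$$

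*Then, for all admissible weights,*

$$(\nu q-\mu q)^2\le256\sum_{k\ge1}\lambda_k(K_k+\sigma_k^2).$$

*Proof.* Let $x=|\nu q-\mu q|\le1$, and assume $x>0$. Let $m$ be the least positive integer with $4^{-m}\le x/2$. Then $x\le8\cdot4^{-m}$. Write

$$\nu q-\mu q=\nu(q_m-\mu q)+\sum_{m<k\le2m}\nu(q_k-q_{k-1})+\nu(q-q_{2m}).$$

The last term has absolute value at most $4^{-m}\le x/2$.

For the first term, take $Z=\pm(q_m-\mu q)$. The variational inequality for relative entropy gives $\nu Z\le K_m+\log\mu(e^Z)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, this is at most $K_m+\sigma_m^2$.

Each $q_k-q_{k-1}$ is $\Pi_k$-measurable, has $\mu$-mean zero, and is bounded by $2^{1-k}$. By Pinsker's inequality, its $\nu$-mean is at most $2^{1-k}\sqrt{2K_k}$ in absolute value. Therefore

$$\frac x2\le K_m+\sigma_m^2+2\sqrt2\,S,\qquad\text{where }S=\sum_{m<k\le2m}2^{-k}\sqrt{K_k}.$$

One of the following two cases must hold.

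Case 1: $x\le4(K_m+\sigma_m^2)$. Then $x^2\le32\cdot4^{-m}(K_m+\sigma_m^2)\le32\lambda_m(K_m+\sigma_m^2)$.

Case 2: $x\le8\sqrt2\,S$. The interval $(m,2m]$ meets at most two blocks. Cauchy–Schwarz and admissibility give $S^2\le2\sum_k\lambda_kK_k$, so $x^2\le256\sum_k\lambda_kK_k$. ∎

**Proof of Lemma 2.** We may assume that the law $\mu$ of $\theta$ has full support. Let $\nu$ be the conditional law of $\theta$ given $Y$, and define $K_k$ as in Claim 1. Then $E\nu=\mu$ and $EK_k=I(\theta_k;Y)$.

Let $\varphi(x,y)=x\log(x/y)-x+y$, with $\varphi(0,0)=0$. This function is jointly convex and homogeneous, hence subadditive. For $y>0$ it satisfies

$$(\sqrt x-\sqrt y)^2\le\varphi(x,y)\le(x-y)^2/y. \tag{6}$$

Fix an outcome $a$ and write $p=p_a$. For a set $C$, let $p_C=E_\mu[p\mid C]$, and put

$$M_k=\sum_{C\in\Pi_k}\mu(C)\,\varphi(p_C,\mu p).$$

We will show that

$$E\varphi(\nu p,\mu p)\le2^{16}\sum_k\lambda_k(EK_k+M_k). \tag{7}$$

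This suffices. Summed over the two outcomes, the left side becomes $I(Y;\omega)$ and $M_k$ becomes $I(\theta_k;\omega)$. Both $I(\theta_k;Y)$ and $I(\theta_k;\omega)$ are at most $I(\theta_k;Y,\omega)$.

*Step 1: pieces on which $p$ has a fixed order of magnitude.* For each point with $p>0$, take the least $r\ge1$ such that $p\ge4^{-r}$ throughout its $\Pi_r$-cell. The oscillation bound ensures that such an $r$ exists. Call that cell a *piece of level $r$*. The pieces partition $\{p>0\}$.

If $r\ge2$, the parent cell contains a point with $\sqrt p<2^{1-r}$, so $\sqrt p\le2^{2-r}$ on the whole parent. For $r=1$ this upper bound is trivial. Thus, on a piece of level $r$,

$$4^{-r}\le p\le16\cdot4^{-r}. \tag{8}$$

For a piece $B$, write $w=\mu(B)$, $w'=\nu(B)$, $s=p_B$ and $s'=E_\nu[p\mid B]$. When $w'=0$, take $\nu(\cdot\mid B)=\mu(\cdot\mid B)$. Subadditivity gives

$$\varphi(\nu p,\mu p)\le\sum_B\varphi(w's',ws).$$

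*Step 2: one piece.* Direct expansion shows that

$$\varphi(w's',ws)=s'\varphi(w',w)+w'\varphi(s',s)+(s'-s)(w'-w).$$

Put $\zeta=|\sqrt{w'}-\sqrt w|$, so that $|w'-w|\le\zeta^2+2\zeta\sqrt{w'}$. By (8), the last term above is at most $16\cdot4^{-r}\zeta^2+4^rw'(s'-s)^2$. Using (6) and (8), we obtain

$$\varphi(w's',ws)\le32\cdot4^{-r}\varphi(w',w)+2\cdot4^rw'(s'-s)^2. \tag{9}$$

On $B$, the function $q=2^{r-3}p$ oscillates by at most $2^{-k}$ on each cell of $\Pi_k$, again by (8). Apply Claim 1 to $q$ and the measures conditioned on $B$. Denote the resulting quantities by $K_{k,B}$ and $\sigma_{k,B}^2$. Both vanish for $k\le r$, and so

$$2\cdot4^r(s'-s)^2\le2^{15}\sum_{k>r}\lambda_k(K_{k,B}+\sigma_{k,B}^2). \tag{10}$$

For $k>r$, with sums taken over the cells $C\in\Pi_k$ inside $B$,

$$w\sigma_{k,B}^2=\sum_C\mu(C)\frac{4^r(p_C-s)^2}{64}\le\sum_C\mu(C)\varphi(p_C,s)\le\sum_C\mu(C)\varphi(p_C,\mu p). \tag{11}$$

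The first inequality follows from (6) and (8). The second holds because $y\mapsto\sum_C\mu(C)\varphi(p_C,y)$ is minimized at the weighted mean $s$.

*Step 3: summing over pieces.* Since $K_r=\sum_{C\in\Pi_r}\varphi(\nu(C),\mu(C))$ and $4^{-r}\le\lambda_r$, the first terms in (9) sum to at most $32\sum_r\lambda_rK_r$.

For fixed $k$, the pieces of level below $k$ are disjoint unions of $\Pi_k$-cells. Summing over these pieces, the chain rule gives $\sum_Bw'K_{k,B}\le K_k$.

Finally, neither the pieces nor $\sigma_{k,B}^2$ depend on $Y$, and $Ew'=w$. So (11) gives $E\sum_Bw'\sigma_{k,B}^2\le M_k$.

Substituting these three bounds into (9) and (10) proves (7). ∎

## References

[1] Al-Najjar NI, Weinstein J (2008) Comparative testing of experts. *Econometrica* 76:541–559.

[2] Amir R, Evstigneev IV, Hens T, Schenk-Hoppé KR (2005) Market selection and survival of investment strategies. *J. Math. Econom.* 41:105–122.

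[3] Asadi AR, Abbe E, Verdú S (2018) Chaining mutual information and tightening generalization bounds. *Advances in Neural Information Processing Systems* 31.

[4] Aumann RJ, Maschler M (1995) *Repeated Games with Incomplete Information* (MIT Press).

[5] Babichenko Y (2026) Testing decision makers without counterfactuals. arXiv:2606.02095.

[6] Beygelzimer A, Langford J, Pennock DM (2012) Learning performance of prediction markets with Kelly bettors. arXiv:1201.6655.

[7] De Meyer B (2010) Price dynamics on a stock market with asymmetric information. *Games Econom. Behav.* 69:42–71.

[8] Doron-Arad I, Mehalel I, Mossel E (2026) Online realizable regression and applications for ReLU networks. arXiv:2602.19172.

[9] Dudley RM (1967) The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1:290–330.

[10] Feinberg Y, Stewart C (2008) Testing multiple forecasters. *Econometrica* 76:561–582.

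[11] Kavaler I, Smorodinsky R (2017) On comparison of experts. arXiv:1710.09461.

[12] Kavaler I, Smorodinsky R (2019) A cardinal comparison of experts. arXiv:1908.10649.

[13] Kyle AS (1985) Continuous auctions and insider trading. *Econometrica* 53:1315–1335.

[14] Neyman A (2012) The maximal variation of martingales of probabilities and repeated games with incomplete information. arXiv:1208.3164.

[15] Ordentlich O, Polyanskiy Y (2022) Strong data processing constant is achieved by binary inputs. *IEEE Trans. Inform. Theory* 68:1480–1481.

[16] Sandomirskiy F (2012) Repeated games of incomplete information with large sets of states. arXiv:1205.6791.
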